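# Variational-Like Inequalities on the Whole Space: Rigidity of the Kernel and an Exponential Lower Bound for Deterministic Finite-Precision Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Kumam and Petrot for fuzzy mixed variational-like inequalities requires an additive Lipschitz kernel $\eta$ and an $\eta$-strongly convex auxiliary function. When the feasible set is a whole Banach space, these requirements are shown to force $\eta(u,v)=u-v$. On $\mathbb R^d$, with zero bifunction, the problem remains uniquely solvable for nonlinear kernels, and it contains the inversion of $L$-bi-Lipschitz mappings. It is proved that, for fixed $J\ge3$, large $d$, and $L$ at least a suitable power of $d$, this inversion has deterministic query complexity $L^{\Theta(d)}$ if the queries have norm at most $L^J$ and are $L^{-J}$-separated. The lower bound holds without separation if a Hölder exponent $1-1/J$ is allowed for the mapping and its inverse.

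## 1. Introduction

Variational inequalities go back to Hartman and Stampacchia [1]. In a variational-like inequality, the difference $u-v$ is replaced by a kernel $\eta(u,v)$. Projections are then unavailable, and the usual substitute is the auxiliary principle of Glowinski et al. [2] and Cohen [3]. Ansari and Yao [4] adapted it by means of $\eta$-strongly convex auxiliary functions. Chang et al. [5] treated fuzzy mappings in Hilbert spaces, and Kumam and Petrot [6] obtained strong convergence on possibly unbounded convex subsets of reflexive Banach spaces. For the kernel $u-v$, rates are also known; see Azizian et al. [7]. On the other hand, Zălinescu [8] questioned how much generality the customary conditions on kernels provide. It is therefore natural to ask which kernels are covered by [6], and whether another method can handle the remaining ones.

The second question leads to the equation $g(u)=0$ with $g$ bi-Lipschitz. Exponential lower bounds are known for Lipschitz equations and Brouwer fixed points, by Sikorski [9], Hirsch et al. [10], and Rubinstein [11]. Their hard equations are not injective, so they are not $\eta$-strongly monotone for any kernel. Kornowski et al. [12] proved hardness for scalar Lipschitz functions without spurious stationary points, but no bi-Lipschitz structure is present there. In the positive direction, Fatkhullin et al. [13] efficiently minimize functions that become convex after a change of variables, assuming also weak convexity or smoothness. We know of no earlier superpolynomial lower bound for bi-Lipschitz inversion.

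In this paper, we first prove that, on a whole Banach space, $u-v$ is the only additive Lipschitz kernel with an $\eta$-strongly convex function. Next, we observe that on $\mathbb R^d$, with zero bifunction, existence and uniqueness need no such function. Finally, we prove that exhaustive search is then optimal, up to a constant in the exponent, among deterministic algorithms with polynomially bounded range and precision. This holds once the distortion exceeds a suitable power of the dimension, even for smooth data with exactly known derivatives.

The main step is a nonlinear dimension reduction that withstands exponentially many adaptive queries, which linear maps cannot do (compare Hardt and Woodruff [14]). It borrows the path construction of [10], the coding idea of [11], deformation onto a cubical skeleton as in Federer and Fleming [15], and the summation over scales of Assouad [16]. The answers are turned into a diffeomorphism by Klee's extension trick [17].

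## 2. Preliminaries

Let $E$ be a real Banach space and $K\subset E$ a nonempty convex set. Let $T,A$ be fuzzy mappings from $K$ to $E^*$. They enter only through their cut sets at prescribed levels, which are assumed nonempty and are denoted by $\widetilde T(u)$ and $\widetilde A(u)$. Given $N:E^*\times E^*\to E^*$, $\eta:K\times K\to E$, and a bifunction $\varphi$, the problem of [6] is to find $u\in K$, $x\in\widetilde T(u)$, $y\in\widetilde A(u)$ with
$$\langle N(x,y),\eta(v,u)\rangle+\varphi(u,v)-\varphi(u,u)\ge0,\quad\forall v\in K.\tag{2.1}$$

**Assumption 2.1.** There are $\delta,\tau,\alpha,\beta>0$ such that, for all $u,v,z\in K$, $p\in E^*$, $x\in\widetilde T(u)$, $x'\in\widetilde T(v)$, $y\in\widetilde A(u)$, $y'\in\widetilde A(v)$:

(a) $\eta(u,v)=\eta(u,z)+\eta(z,v)$ and $\|\eta(u,v)\|\le\delta\|u-v\|$;

(b) $\langle N(x,p)-N(x',p),\eta(u,v)\rangle\ge\tau\|N(x,p)-N(x',p)\|^2$;

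(c) $\|N(p,y)-N(p,y')\|\le\alpha\|u-v\|$ and $\langle N(p,y)-N(p,y'),\eta(u,v)\rangle\ge\beta\|u-v\|^2$.

By (a), $\eta(u,v)=g(u)-g(v)$ for a Lipschitz mapping $g$.

**Definition 2.2** (see [4, 6]). A Fréchet differentiable $\psi:K\to\mathbb R$ is *$\eta$-strongly convex* if, for some $\mu>0$,
$$\psi(v)-\psi(u)-\langle\psi'(u),\eta(v,u)\rangle\ge\frac\mu2\|u-v\|^2,\quad\forall u,v\in K.\tag{2.2}$$

Apart from Assumption 2.1, topological conditions, and conditions on $\varphi$, the convergence theorem [6, Theorem 4.3] has two hypotheses:

(H1) $v\mapsto\langle N(x,y),\eta(u,v)\rangle$ is concave for all $u,x,y$;

(H2) an $\eta$-strongly convex function is given.

On $\mathbb R^d$, $\|\cdot\|$ is the Euclidean norm, while $|\cdot|_1$ and $|\cdot|_\infty$ have their usual meanings. Two special cases with $K=E=\mathbb R^d$ and $\varphi=0$ will be compared.

(1) If $\eta(u,v)=u-v$, then (2.1) is a strongly monotone Lipschitz equation with condition number at most $\kappa=(\alpha+1/\tau)/\beta$. With $\psi=\|\cdot\|^2/2$ and a suitable step, the algorithm of [6] contracts by the factor $(1-\kappa^{-2})^{1/2}$. It reduces the error from $1$ to $1/4$ in $O(\kappa^2)$ steps, even if the iterates are rounded to a grid whose mesh is a small multiple of $\kappa^{-2}d^{-1/2}$.

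(2) Let $L^{-1}\|u-v\|\le\|g(u)-g(v)\|\le L\|u-v\|$, and put
$$\eta(u,v)=g(u)-g(v),\qquad N(x,y)=y,\qquad \widetilde T(u)=\{0\},\qquad\widetilde A(u)=\{g(u)\}.\tag{2.3}$$
Assumption 2.1 holds with $\alpha=\delta=L$, $\beta=L^{-2}$, and any $\tau$. The solution of (2.1) is the zero of $g$; see Theorem 3.3.

**Definition 2.3.** For $L\ge1$ and $0\le\sigma<1$, let $\mathcal G(d,L,\sigma)$ consist of the $C^\infty$ diffeomorphisms $g$ of $\mathbb R^d$ such that $\|g^{-1}(0)\|\le1$ and both $g$ and $g^{-1}$ have modulus of continuity $L\max\{t,t^{1-\sigma}\}$. Thus the members of $\mathcal G(d,L,0)$ are $L$-bi-Lipschitz.

A deterministic algorithm chooses query points adaptively and receives the germ of $g$ at each of them, hence the exact value and all derivatives. Its computations are unrestricted. It *solves* a class if, for each member $g$, it outputs a point within distance $1/4$ of $g^{-1}(0)$. It is *$h$-separated* if distinct queries are always at distance at least $h$.

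The following known results will be used.

**Lemma 2.4** (see [18]). *If $f:E\to\mathbb R$ is Fréchet differentiable and bounded below, there are $u_n$ with $f(u_n)\to\inf f$ and $f'(u_n)\to0$.*

**Lemma 2.5** (see [19]). *A real function on a subset of a metric space, with a concave modulus of continuity, extends to the whole space with the same modulus.*

**Lemma 2.6** (see [20, Lemma 2.2]). *Let $\pi$ be the orthogonal projection onto a uniformly random $j$-dimensional subspace of $\mathbb R^d$, where $j<d$. For a unit vector $u$ and $0<b<1$,*
$$\mathbb P\big(\|\pi u\|^2\le bj/d\big)\le(\mathrm e\,b)^{j/2}.$$

We also use the volume bound: a subset of the unit ball of a $j$-dimensional normed space contains an $h$-net with at most $(3/h)^j$ points, for $0<h\le1$.

## 3. The Rigidity and Existence Theorems

**Theorem 3.1.** *Let $K=E$ be a real Banach space, and let $\eta$ satisfy Assumption 2.1(a). If (H2) holds, then $\eta(u,v)=u-v$ for all $u,v\in E$.*

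*Proof.* Adding (2.2) to the same inequality with $u,v$ interchanged gives
$$\|u-v\|\le\frac\delta\mu\|\psi'(u)-\psi'(v)\|.\tag{3.1}$$
Also,
$$\psi(v)\ge\psi(0)-\delta\|\psi'(0)\|\|v\|+\frac\mu2\|v\|^2,$$
so $\psi-p$ is bounded below for every $p\in E^*$. Lemma 2.4 provides a minimizing sequence with $\psi'(u_n)\to p$. By (3.1), it converges to a minimizer $U(p)$, and $\psi'(U(p))=p$. Hence $\psi'$ is a bijection with Lipschitz inverse $U:E^*\to E$.

Write $\eta(u,v)=g(u)-g(v)$ and define
$$a(p)=\max_v\{\langle p,v\rangle-\psi(v)\},\qquad b(p)=\max_v\{\langle p,g(v)\rangle-\psi(v)\}.$$
Both maxima are attained at $U(p)$, the second by (2.2). The convex functions $a,b$ thus have the continuous subgradient selections $U$ and $g\circ U$, which are therefore their Fréchet derivatives. For $w=a-b$, we obtain
$$w'(p)=U(p)-g(U(p)),\qquad w(p)=\langle p,w'(p)\rangle.$$

The second identity shows that $w(0)=0$ and that $w(tp)/t$ is constant for $t>0$. Letting $t\to0$ yields $w(p)=\langle p,w'(0)\rangle$, so $w'$ is constant. Since $U$ is onto, $u-g(u)$ is constant. □

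**Remark 3.2.** The condition $K=E$ cannot simply be omitted. On $K=\{u\in\mathbb R^2:u_1\ge1\}$, take $g(u)=u+u/\|u\|$ and $\psi=\|g\|^2/2$. Then $\psi'=g$, and the left side of (2.2) equals $\|g(u)-g(v)\|^2/2\ge\|u-v\|^2/2$.

**Theorem 3.3.** *Let $K=E=\mathbb R^d$ and $\varphi=0$. Under Assumption 2.1, exactly one point $u$ solves (2.1). If (H1) also holds, then $\eta(u,v)$ is a linear function of $u-v$.*

*Proof.* Taking $u=v$ in (b) and (c) shows that $F(u)=N(x,y)$ does not depend on the choice of $x\in\widetilde T(u)$ and $y\in\widetilde A(u)$. Changing one argument at a time gives
$$\|F(u)-F(v)\|\le(\alpha+\delta/\tau)\|u-v\|,\qquad\langle F(u)-F(v),\eta(u,v)\rangle\ge\beta\|u-v\|^2.\tag{3.2}$$
Thus $\|F(u)-F(v)\|\ge(\beta/\delta)\|u-v\|$. The range of $F$ is closed, and it is open by invariance of domain. So $F$ is onto, and its zero solves (2.1). Uniqueness follows by adding the inequalities for two solutions and using (3.2).

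Under (H1), surjectivity of $F$ makes $\langle p,g(\cdot)\rangle$ convex for every $p$. Hence $g$ is affine. □

## 4. Complexity Analysis

### 4.1. Auxiliary Game and Answering Rule

Fix integers $k\ge1000$ and $d\ge20k$, and a real number $R\ge d$. Put
$$m=20k,\quad \ell=\lceil\log_{3/2}(d/k)\rceil,\quad B=R^{10\ell},\quad M=\lfloor R^{k/100}\rfloor,\quad\varepsilon=R^{-4}.\tag{4.1}$$

The *auxiliary game* has $M$ turns. At turn $n$, a questioner names $x_n\in\mathbb R^d$, and a responder then names $\Phi_n\in[0,1]^m$. The responder wins if, for all $n,n'$,
$$\begin{aligned}|\Phi_n-\Phi_{n'}|_\infty&\le B|x_n-x_{n'}|_\infty,\\ |\Phi_n-\Phi_{n'}|_\infty&\ge R^{-2}\quad\text{whenever }|x_n-x_{n'}|_\infty\ge2.\end{aligned}\tag{4.2}$$

Let $X_s$ be the set of points of $\mathbb R^d$ with at most $s$ noninteger coordinates. The responder will move each query into $X_k$ in a Lipschitz manner, and then interpolate random labels placed on $\mathbb Z^d$. We begin with one stage of this movement.

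Fix an integer $s$ with $k<s\le d$, and let $s'=\lfloor2s/3\rfloor$. Take vectors $w_0,\dots,w_{2M+1}\in[1/4,3/4]^d$ and write $Wy=\sum_jy_jw_j$. Let $\gamma$ be the piecewise linear path through the unit vectors of $\mathbb R^{2M+2}$, with $\gamma(j)=e_j$ for $0\le j\le 2M+1$ and $\gamma(t)=e_0$ for $t\le0$.

For a probability vector $y$, let $D(x,y)$ be the $(s'+1)$-st smallest of the numbers
$$\operatorname{dist}\big(x_i-(Wy)_i,\mathbb Z\big),\qquad1\le i\le d.$$
It is $1$-Lipschitz in $x$ for $|\cdot|_\infty$.

Fix $q\in\{1,\dots,2M\}$. Put $r(x)=\min_{0\le t\le q}D(x,\gamma(t))$, and call $t\in[0,q]$ *admissible* for $x$ if $D(x,\gamma(t))\le4\varepsilon$. When $r(x)\le3\varepsilon$, set
$$t(x)=\min\Big\{t+\frac{D(x,\gamma(t))-r(x)}{\varepsilon}:t\text{ admissible}\Big\}.\tag{4.3}$$
Writing $r=r(x)$, define
$$y(x)=\begin{cases}\gamma\big(t(x)+1-2r/\varepsilon\big),&r\le\varepsilon,\\ (2-r/\varepsilon)\,\gamma(t(x)-1)+(r/\varepsilon-1)\,e_0,&\varepsilon\le r\le2\varepsilon,\\ e_0,&r\ge2\varepsilon.\end{cases}\tag{4.4}$$
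This is a probability vector with at most three nonzero entries.

Let $\chi(z)=\lceil z\rceil$ when $\operatorname{dist}(z,\mathbb Z)\ge\varepsilon/4$, and interpolate linearly on the remaining intervals. The *rounding map* is given by
$$p_q(x)_i=\chi\big(x_i-(Wy(x))_i\big).$$
It depends only on $w_0,\dots,w_{q+1}$. Monotonicity of $\chi$ gives
$$\lfloor x_i\rfloor\le p_q(x)_i\le\lceil x_i\rceil.\tag{4.5}$$

**Lemma 4.1.** *Suppose that*
$$\max_{i\in I}|(Wz)_i|\ge R^{-3}|z|_\infty\tag{4.6}$$
*for every $z$ with at most six nonzero entries and every set $I$ of $\lceil s/3\rceil$ coordinates. Then*

(i) *$p_q$ is $R^9$-Lipschitz on $X_s$ for $|\cdot|_\infty$;*

(ii) *$p_q(x)\in X_{s'}$ for every $x\in X_s$ with no admissible $t>q-1$.*

*Proof.* Let $x\in X_s$, and let $y,y'$ be probability vectors with at most three nonzero entries. We claim that
$$D(x,y),\,D(x,y')\le4\varepsilon\quad\Longrightarrow\quad|y-y'|_\infty\le8/R.\tag{4.7}$$
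Each hypothesis supplies $s'+1$ coordinates. All of them are noninteger coordinates of $x$, because $Wy,Wy'\in[1/4,3/4]^d$. The two sets therefore share at least $2(s'+1)-s>s/3$ coordinates. At a shared coordinate, $(W(y-y'))_i$ lies in $[-1/2,1/2]$ and within $8\varepsilon$ of an integer, so its modulus is at most $8\varepsilon$. Now (4.6) gives (4.7).

It follows that any two admissible numbers $t,t'$ satisfy $|t-t'|\le16/R$. Indeed, let $j$ be an integer nearest to $t$. Then $\gamma(t')_j\ge1/2-8/R>0$, so both numbers lie in $[j-1,j+1]$. For parameters in this interval, $t-j=\gamma(t)_{j+1}-\gamma(t)_{j-1}$, with missing coordinates read as zero. The bound follows from (4.7).

The number $t(x)$ lies between the least admissible number and a minimizer of $D(x,\gamma(\cdot))$. Hence
$$|t(x)-t|\le16/R\quad\text{for every admissible }t.\tag{4.8}$$

(i) Let $x,x'\in X_s$ and $h=|x-x'|_\infty$. We show that $|y(x)-y(x')|_1\le10h/\varepsilon$. This is clear if $h>\varepsilon/2$, or if both values of $r$ are at least $2\varepsilon$. Otherwise, both values are at most $3\varepsilon$. A minimizer $t$ in (4.3) then satisfies
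$$D(x,\gamma(t))\le r(x)+16\varepsilon/R\le3.5\,\varepsilon,$$
so it is admissible for $x'$. Together with symmetry, this gives $|t(x)-t(x')|\le2h/\varepsilon$. Since $\gamma$ is $2$-Lipschitz for $|\cdot|_1$, the asserted bound follows from (4.4). Finally, $\chi$ is $(2/\varepsilon)$-Lipschitz, so $p_q$ has Lipschitz constant at most $22\varepsilon^{-2}\le R^9$.

(ii) It suffices to prove $D(x,y(x))>\varepsilon/4$. Suppose the contrary.

If $y(x)\in\gamma([0,q])$, then $r(x)\le\varepsilon/4$. Thus $y(x)=\gamma(t(x)+a)$ with $1/2\le a\le1$. Since $t(x)\le q-1$, the number $t(x)+a$ is admissible, contrary to (4.8).

If $y(x)\notin\gamma([0,q])$, then (4.4) forces $\varepsilon<r(x)<2\varepsilon$ and $t(x)>2$. Write $t(x)=j+f$ with $j$ an integer and $0\le f<1$. Then $y(x)_{j+1}=0$ and $y(x)_j\le f$, so
$$|\gamma(t(x))-y(x)|_\infty\ge\max\{f,1-2f\}\ge1/3.$$
But (4.7) and (4.8) bound this distance by $24/R$, a contradiction. □

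**Theorem 4.2.** *The responder has a winning strategy in the auxiliary game.*

*Proof.* The game has finite length and perfect information, so backward induction gives one player a winning strategy. It is enough to fix a strategy of the questioner and defeat it with positive probability by random answers.

All random coordinates below are independent. Each is uniform on a finite, equally spaced subset of $[1/4,3/4]$, so fine that every interval of length $h\ge\varepsilon$ has probability at most $3h$. Only finitely many plays can then occur, and no measurability question arises.

*Step 1: the answers.* Start from $s=d$ and replace $s$ by $\lfloor2s/3\rfloor$ until $s\le k$. This takes at most $\ell$ stages, each of which receives its own random vectors $w_j$. At turn $n$, pass $x_n$ successively through the maps $p_{2n-1}$ of these stages, and call the result $z_n$.

Give each $v\in\mathbb Z^d$ a random label $\xi_v\in[1/4,3/4]^m$. If $z_n\in X_k$, answer
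$$\Phi_n=\int_0^1\xi_{\lfloor z_n+t(1,\dots,1)\rfloor}\,dt,\tag{4.9}$$
where the floor is taken coordinatewise. This is linear interpolation on the standard Freudenthal–Kuhn triangulation. If $z_n\notin X_k$, answer $0$.

*Step 2: condition (4.6).* Fix a stage. There are at most $(4M)^6$ supports of size six. For each, take an $R^{-3}/6$-net of the $|\cdot|_\infty$-unit sphere with at most $(18R^3)^6$ points. If (4.6) fails, some net point $z$ has $|(Wz)_i|\le2R^{-3}$ on $\lceil s/3\rceil$ coordinates. For each coordinate, independently, this has probability at most $12R^{-3}$. So (4.6) fails with probability at most
$$(72MR^3)^6(12dR^{-3})^{\lceil s/3\rceil}\le R^{0.06k+24-k/3}\le R^{-k/5}.$$

*Step 3: the queries miss the unused part of the path.* Fix a stage, and let $x$ be its input at turn $n$. The previous turns used only its vectors $w_0,\dots,w_{2n-2}$. Hence $x$ is independent of its vectors $w_j$ with $j\ge2n-1$.

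Suppose that $D(x,\gamma(t))\le4\varepsilon$ for some $t\in[2n-1,2M]$. The same then holds with $5\varepsilon$ at a point of a fixed $\varepsilon$-net of this interval, which has at most $4MR^4$ points. Some entry of $\gamma(t)$ is at least $1/2$. Therefore, given $x$ and $t$, each coordinate of $x-W\gamma(t)$ is independently within $5\varepsilon$ of $\mathbb Z$ with probability at most $60\varepsilon$. Summing over $n$, the event in question has probability at most
$$4M^2R^4(60d\varepsilon)^{s'+1}\le R^{-k/5}.$$

Exclude the events of Steps 2 and 3 for all stages. On every input that occurs, $p_{2n-1}$ then agrees with the single map $p_{2M}$ of its stage, and no $t>2M-1$ is admissible. Applying Lemma 4.1 stage by stage gives
$$z_n\in X_k,\qquad|z_n-z_{n'}|_\infty\le R^{9\ell}|x_n-x_{n'}|_\infty.$$
The integrands in (4.9) for $n$ and $n'$ differ on a set of measure at most $d|z_n-z_{n'}|_\infty$. This proves the first line of (4.2).

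*Step 4: separation.* Call a set of the form $\{\lfloor z+t(1,\dots,1)\rfloor:0\le t<1\}$, with $z\in X_k$, a *cell*. It is a chain of at most $k+1$ vertices of a $k$-dimensional lattice face. A given vertex lies in at most $(2d)^k$ such faces, and each face has at most $(k+1)(k+2)^k$ chains. Thus a vertex lies in at most $R^{3k}$ cells.

Say that two disjoint cells *collide* if the convex hulls of their labels are within $R^{-2}$ in $|\cdot|_\infty$. Fix the labels of the first cell, and draw those of the second at random. For each cell, take an $R^{-2}$-net of the simplex of weights for $|\cdot|_1$. A collision puts two net combinations within $3R^{-2}$ of each other. Since some weight of the second combination is at least $1/(k+1)$, a collision has probability at most
$$(3R^2)^{2k+2}\big(18(k+1)R^{-2}\big)^m\le R^{5k-m}=R^{-15k}.\tag{4.10}$$

Now condition only on the vectors $w_j$. The play reads at most $M(k+1)$ distinct labels, one after another. Just before a new label is read, list the cells that contain its vertex and no previously read vertex. Altogether there are at most $M(k+1)R^{3k}$ positions in these lists, and every cell used in (4.9) is listed.

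Disjoint cells appear in different lists. When the later list is formed, both cells are determined and no label of the later cell has been read. So (4.10) applies conditionally to each pair of positions. Some pair collides with probability at most
$$\big(M(k+1)R^{3k}\big)^2R^{-15k}\le R^{-k}.$$

By (4.5), the cell used at turn $n$ lies at $|\cdot|_\infty$-distance less than $1$ from $x_n$. Queries at distance at least $2$ therefore use disjoint cells. In the absence of collisions, the second line of (4.2) holds.

The total probability of failure is at most $2\ell R^{-k/5}+R^{-k}<1$. □

We now play the game at all scales at once, and add the answers as in [16].

**Lemma 4.3.** *Let $J\ge2$ be an integer with $16Jm\le d$, and let $\theta=1-1/(4J)$. There is a rule that answers any $M$ successively presented points $u_1=0,u_2,\dots,u_M$ of $\mathbb R^d$ with vectors $\Psi(u_n)\in\mathbb R^{16Jm}$ such that $\Psi(0)=0$ and*
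$$B^{-2}\|u-v\|^\theta\le\|\Psi(u)-\Psi(v)\|\le B^2\|u-v\|^\theta\tag{4.11}$$
*for all presented points $u,v$.*

*Proof.* For each $j\in\mathbb Z$, put $h_j=B^{-j}$ and run a copy of the winning strategy on the points $u_n/h_j$. Denote its answers by $\Phi^j(u_n)$. Let $\Psi$ consist of the $16J$ blocks
$$\Psi_i(u)=\sum_{j\equiv i\ (\mathrm{mod}\ 16J)}h_j^\theta\big(\Phi^j(u)-\Phi^j(0)\big).$$

Let $t=|u-v|_\infty>0$. The $j$-th term contributes at most $h_j^\theta\min\{1,Bt/h_j\}$ to the difference of the values at $u$ and $v$. Within a block, successive values of both $h_j^\theta$ and $h_j^{\theta-1}$ differ by a factor of at least $B^4$. The series therefore converge, and
$$|\Psi(u)-\Psi(v)|_\infty\le4Bt^\theta.$$

Choose $j$ with $2h_j\le t<2Bh_j$. The $j$-th term contributes at least $R^{-2}h_j^\theta$. In the same block, the finer scales contribute at most $2B^{-4}h_j^\theta$ and the coarser scales at most $4B^{-2}h_j^\theta$. Hence
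$$|\Psi(u)-\Psi(v)|_\infty\ge\tfrac12R^{-2}h_j^\theta\ge\frac{t^\theta}{4BR^2}.$$
Since $4R^2\sqrt d\le B$, passing to Euclidean norms gives (4.11). □

### 4.2. Lower Bound Theorems

The answers of Lemma 4.3 lie in a space of smaller dimension. The next lemma, a quantitative form of Klee's trick, shows that they can nevertheless be values of a diffeomorphism.

**Lemma 4.4.** *Let $d,R,M$ be as above and $H\ge1$. Let $\omega(t)=t$, or $\omega(t)=t+t^\theta$ with $0<\theta<1$. Suppose that at most $M$ pairs $(u_i,v_i)\in\mathbb R^d\times\mathbb R^d$, with distinct $u_i$, satisfy*
$$H^{-1}\|u_i-u_j\|\le\|v_i-v_j\|\le H\omega(\|u_i-u_j\|).$$
*Then there is a $C^\infty$ diffeomorphism $g$ of $\mathbb R^d$ with $g(u)=v_i+u-u_i$ near each $u_i$, such that $g$ and $g^{-1}$ have modulus of continuity $16H^2R^4\omega$.*

*Proof.* Choose a random subspace $V$ of dimension $\lfloor d/2\rfloor$, and let $\pi_1,\pi_2$ be the projections onto $V,V^\perp$. By Lemma 2.6, each of them shortens a fixed vector by a factor of more than $R$ with probability at most $(3/R)^{d/3}$. As $M^2(3/R)^{d/3}<1$, we can fix $V$ so that, for all $i,j$,
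$$\|u_i-u_j\|\le R\|\pi_1(u_i-u_j)\|,\qquad\|v_i-v_j\|\le R\|\pi_2(v_i-v_j)\|.$$

Prescribe
$$f_1(\pi_1u_i)=\pi_2(v_i-u_i),\qquad f_2(\pi_2v_i)=\pi_1(v_i-u_i).$$
On these finite sets, $f_1$ has modulus $2HR\omega$ and $f_2$ is $2HR$-Lipschitz. Extend both as constants to small balls about the data points, so that $2HR$ is replaced by $3HR$. Apply Lemma 2.5 to each coordinate, and mollify with a still smaller radius. We obtain smooth maps $f_1:V\to V^\perp$ and $f_2:V^\perp\to V$, constant near the data points, with moduli $3HR^2\omega(t)$ and $3HR^2t$.

The shears $S_a(u)=u+f_a(\pi_au)$, $a=1,2$, have the inverses $u-f_a(\pi_au)$. The composition $g=S_2\circ S_1$ has all the required properties. □

**Theorem 4.5.** *There are absolute constants $c,C>0$ with the following property. Let $J\ge2$ and $d\ge CJ$ be integers, and let $L\ge d^{C\log J}$. Consider a deterministic algorithm whose queries have norm at most $L^J$. Suppose that either*

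(i) *it is $L^{-J}$-separated and solves $\mathcal G(d,L,0)$, or*

(ii) *it solves $\mathcal G(d,L,1/J)$.*

*Then, on some member of the respective class, it makes at least*
$$L^{cd/(J\log J)}$$
*queries.*

*Proof.* Put $k=\lfloor d/(400J)\rfloor$, define $\ell$ by (4.1), and let $R=L^{1/(140\ell)}$, so that $B^{14}=L$. For large $C$ we have $k\ge1000$, $d/k\le800J$, $\ell=O(\log J)$, and $R\ge d$. Moreover, $1+16Jm\le d$, and $M\ge L^{cd/(J\log J)}$ for a suitable $c$. We show that $M-1$ queries do not suffice.

Present $0$, and then the queries of the algorithm, to the rule of Lemma 4.3. Put
$$G(u)=(1,\Psi(u),0,\dots,0)\in\mathbb R^d.$$
Answer the query $u$ with the germ of the translation $v\mapsto G(u)+v-u$. Stop when the algorithm gives an output or asks for an $M$-th query.

Since $MR^{-d}+4^{-d}<1$, comparison of volumes gives a point $\widehat u$ of the unit ball at distance at least $1/R$ from every answered query, and at distance more than $1/4$ from the output, if there is one. Set $G(\widehat u)=0$.

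For each answered query $u$, we have
$$\frac{1+\|u\|}{3R}\le\|u-\widehat u\|\le1+\|u\|,\qquad\frac{(1+\|u\|)^\theta}{2B^2}\le\|G(u)\|\le2B^2(1+\|u\|)^\theta.$$
Together with (4.11), this shows that any two distinct points $u,v$ among $\widehat u$ and the answered queries satisfy
$$B^{-3}t^\theta\le\|G(u)-G(v)\|\le B^3t^\theta,\qquad t=\|u-v\|\le2L^J.$$

Let $H=2B^3L^{1/4}$. As $1-\theta=1/(4J)$, the lower bound is at least $t/H$. In case (i), we have $t\ge L^{-J}$, so the upper bound is at most $Ht$. In case (ii), it is at most $H(t+t^\theta)$. Apply Lemma 4.4 with the corresponding $\omega$. Because $t+t^\theta\le2\max\{t,t^{1-1/J}\}$ and
$$32H^2R^4=128B^6R^4L^{1/2}\le B^7L^{1/2}=L,$$
the resulting diffeomorphism $g$ belongs to the required class.

All the answers given are germs of $g$, and $g^{-1}(0)=\widehat u$. On this instance, the algorithm either makes an $M$-th query or outputs a point farther than $1/4$ from the solution. The latter is excluded by hypothesis. □

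**Corollary 4.6.** *Fix an integer $J\ge3$, and let $d,L$ be as in Theorem 4.5. Among deterministic $L^{-J}$-separated algorithms with queries of norm at most $L^J$, the query complexity of problem (2.1) with the data (2.3) and $g\in\mathcal G(d,L,0)$ is $L^{\Theta(d)}$. The implied constants depend only on $J$.*

*Proof.* Only the upper bound remains. Query a maximal $1/(4L^2)$-separated subset of the unit ball. It is $L^{-J}$-separated and has at most $(12L^2)^d$ points. Output a point $u$ of this set with least $\|g(u)\|$. Then $\|g(u)\|\le1/(4L)$, and so $\|u-g^{-1}(0)\|\le1/4$. □

**Remark 4.7.** (i) By Theorem 3.1, when $K=E$ the convergence theorem of [6] covers only the kernel $u-v$. By Theorem 3.3, (H1) and (H2) are unnecessary for unique solvability on $\mathbb R^d$ with $\varphi=0$. Corollary 4.6 measures the price of removing them: in the stated model, the polynomial cost of special case (1) becomes the cost of exhaustive search.

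(ii) The precision may grow with the dimension. For large $d$, taking $J=\lfloor\sqrt d\rfloor$ and $L=d^{C\log J}$ permits separations smaller than $2^{-\sqrt d}$ and still requires at least $2^{\sqrt d}$ queries. This is superpolynomial in both $d$ and $L$.

(iii) Theorem 4.5 does not cover randomized algorithms or queries of unbounded norm. We also do not know whether the separation condition can be removed for the exactly bi-Lipschitz class $\mathcal G(d,L,0)$.
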